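# Learning Description Logic Concepts with Narrow Hypotheses Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns description logic concepts from few examples, but solves an NP-complete problem to do so. One may hope to avoid this by returning larger concepts, decision trees, or neural networks. We prove a worst-case lower bound that treats all of these at once. The *cut complexity* of a hypothesis is the logarithm of the largest rank of its connection matrices for cuts of at most four edges. Up to a logarithmic factor, it is at most the number of distinct subconcepts of an $\mathcal{ALCQI}(f)$ concept, and at most the number of bits that a graph neural network computes per node, however many parameters the network has.

Let $s$ be the size of the target and $n$ the number of individuals in an example. Unless NP = RP, no polynomial-time learner whose hypotheses have cut complexity $\mathrm{poly}(s)\cdot n^{1-\varepsilon}$ achieves an inverse-polynomial advantage over guessing. This holds for targets that are strings of quantifiers followed by a concept name, on acyclic databases of outdegree two. The assumption is necessary, and every hypothesis has cut complexity $O(n\log n)$. We derive consequences for Occam algorithms, for the running time of bounded fitting, and for learning finite automata.

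## 1 Introduction

Learning a logical formula from labeled examples means finding a hypothesis that also predicts the labels of examples not yet seen. *Bounded fitting* does this by trying sizes $k=1,2,\dots$ and returning the first formula that agrees with all given labels. Since the result is as small as possible, few examples suffice for it to generalize [Blumer et al., 1987]. The price is an NP-complete search in every stage, usually delegated to a SAT solver. The approach has been developed for the description logics (DLs) $\mathcal{EL}$ [ten Cate et al., 2023] and $\mathcal{ALC}$ [Funk et al., 2025], and for $\mathcal{ALCQI}(f)$, which adds counting, inverse roles, and feature comparisons [Funk et al., 2026].

In this paper, we ask whether this price must be paid. NP-completeness of the search does not answer the question, because a learner has no need for a smallest concept. It may return a much larger concept, one that misclassifies some examples, or something that is not a concept at all. Indeed, Funk et al. [2026] compute fitting $\mathcal{ALCQI}(f)$ concepts in polynomial time by sharing subconcepts. To argue that no such algorithm generalizes, they invoke a result of Kearns and Valiant [1994] that rests on cryptographic assumptions. This leaves open that learning is much easier than SAT.

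There is a reason for this gap. Applebaum et al. [2008] showed that the usual reductions cannot prove NP-hardness of learning with unrestricted hypotheses, unless the polynomial hierarchy collapses. As concepts with shared subconcepts include all Boolean circuits, this barrier seems to apply to them too. However, concepts have a weakness in common with many other models of relational data: they move only a limited amount of information along each edge of a database. We show that this weakness alone suffices for NP-hardness, under randomized reductions.

We make three contributions. First, we measure the weakness by the *cut complexity* of a hypothesis. It depends only on the function computed, and places no limit on description length, local computation, or rounds of interaction.

Second, we reduce 3SAT to a prediction problem on examples with at most $n$ individuals (Theorem 1). If the formula is satisfiable, a concept $Q_1r.\cdots Q_\ell r.A$ with $Q_i\in\{\exists,\forall\}$ and size at most $n^\varepsilon$ predicts almost perfectly. If it is not, every hypothesis of cut complexity at most $n^{1-\varepsilon}$ has advantage at most $2^{-n^{1-\varepsilon}}$ over guessing. The same statement for cut complexity $n^{1+\varepsilon}$ would collapse the polynomial hierarchy.

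Third, we draw consequences. Call a learner *narrow* if its hypotheses have cut complexity $\mathrm{poly}(s)\cdot n^{1-\varepsilon}$ for targets of size $s$.

- A narrow polynomial-time weak learner for these concepts exists if and only if NP = RP (Theorem 2).
- Under the randomized exponential time hypothesis, no narrow weak learner runs in time $2^{s^{1-\delta}}\mathrm{poly}(n)$ for any $\delta>0$. Bounded fitting takes time $2^{O(s)}\mathrm{poly}(n)$ (Theorem 3).
- Unless NP = RP, $\mathcal{ALCQI}(f)$ has no polynomial-time size-based Occam algorithm, even on binary trees, with shared subconcepts, and with numbers free of charge (Theorem 4).
- Unless NP = RP, finite automata cannot be weakly learned in polynomial time by hypotheses that read a word of length $n$ with $\mathrm{poly}(s)\cdot n^{1-\varepsilon}$ bits of state (Theorem 5).

Proofs not given in the main text are in the appendix.

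**Related Work.** The closest results are those of Funk et al. [2025; 2026]. They prove NP-completeness of size-restricted fitting. They also rule out efficient PAC learning, under NP ≠ RP for quantified fragments of $\mathcal{ALC}$ that cannot express both conjunction and disjunction, and under cryptographic assumptions for those that can. See ten Cate et al. [2024] for conjunctive queries and ten Cate [2026] for propositional fragments. Lower bounds from cryptographic or average-case assumptions [Kearns and Valiant, 1994; Daniely et al., 2014] cover all efficiently evaluable hypotheses. Ours cover fewer hypotheses, under an assumption that is also necessary.

NP-hardness with enlarged hypotheses is known for particular representations, including automata [Pitt and Warmuth, 1993; Chalermsook et al., 2014], low-degree polynomials [Gopalan et al., 2010], and programs that exceed the target by a subpolynomial factor [Hirahara, 2022]. Blanc et al. [2025] allow arbitrary hypotheses but restrict the sample size. Goldberg et al. [2026] allow them under assumptions from cryptography and proof complexity. Goldberg and Kabanets [2025] relate NP-hardness of learning to witness encryption [Garg et al., 2013]. In those terms, our reduction is a witness encryption scheme with small decryption error that is unconditionally secure against narrow adversaries.

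We use several known ideas. Amplifying gaps for linear equations by products goes back to Arora et al. [1997]. Our central estimate adapts the repeated squaring of Babai et al. [1992] for the generalized inner product. Connection matrices are modeled on those of Freedman et al. [2007]. Graph neural networks were linked to counting modal logic by Barceló et al. [2020], and to communication bottlenecks by Loukas [2020].

## 2 Background

We follow the setting of Funk et al. [2026]. A *database* $I$ is a finite set of facts $A(a)$, $r(a,a')$, and $f(a,v)$ for concept names $A$, role names $r$, and feature names $f$. Its set of individuals is $\mathrm{adom}(I)$. The $\mathcal{ALCQI}(f)$ *concepts* are given by
$$C,D::=\top\mid A\mid\neg C\mid C\sqcap D\mid\exists R.C\mid\forall R.C\mid(\bowtie k\ R.C)\mid(f\bowtie v),$$
where $R$ is a role name or its inverse and ${\bowtie}\in\{\le,\ge\}$. The extension $C^I\subseteq\mathrm{adom}(I)$ is defined as usual, under the closed world assumption. The *size* of $C$ is the number of nodes in its syntax tree. Its *DAG size* is the number of its distinct subconcepts. Numbers and feature values contribute to neither.

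A *chain concept* has the form $Q_1r.\cdots Q_\ell r.A$ with $Q_i\in\{\exists,\forall\}$, for fixed names $r$ and $A$. A database is *simple* if it uses only $r$ and $A$ and every individual has at most two $r$-successors. An *example* is a pair $(I,a)$ with $I$ simple and $a\in\mathrm{adom}(I)$. It is a *binary tree* if $I$ is a tree with root $a$.

A *classifier* is any function $h$ from examples to $\{0,1\}$. We identify a concept $C$ with the classifier that tests $a\in C^I$. The *error* of $h$ on a distribution of labeled examples is the probability that $h$ disagrees with the label.

Given $P,N\subseteq\mathrm{adom}(I)$, a concept $C$ *fits* $P,N$ in $I$ if $P\subseteq C^I$ and $N\cap C^I=\emptyset$. Its *accuracy* is the fraction of $P\cup N$ that it classifies correctly. Logarithms are to base 2.

**Learners.** A *learner* is a randomized algorithm that receives $s,n\ge2$, may draw labeled examples with at most $n$ individuals, and returns a description of a classifier. It is a *polynomial-time weak learner* for chain concepts if, for some constant $c$, the following hold.

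- On every run, it stops within $(sn)^c$ steps. Its output can be evaluated within the same bound on examples with at most $n$ individuals.
- If the examples are drawn independently from any distribution and labeled by a chain concept of size at most $s$, then with probability at least $2/3$ the output has error at most $1/2-(sn)^{-c}$.

This is much less than PAC learning demands.

**Linear Equations.** We rely on the following result.

**Fact 1** [Håstad, 2001; Moshkovitz and Raz, 2010]. *For every constant $\gamma>0$, there is a polynomial-time reduction from 3CNF formulas $\varphi$ to systems $\mathcal E$ of $|\varphi|^{1+o(1)}$ linear equations over $\mathbb F_2$, with three variables each, such that:*

1. *if $\varphi$ is satisfiable, some assignment satisfies at least a $1-\gamma$ fraction of $\mathcal E$;*
2. *otherwise, no assignment satisfies more than a $2/3$ fraction of $\mathcal E$.*

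The cited papers achieve any constant above $1/2$ in place of $2/3$. The almost linear size is due to Moshkovitz and Raz, and is needed only for Theorem 3. Repeating the list of equations cyclically changes the fractions arbitrarily little. We may thus assume that its length is a power of two, so that a uniform equation can be drawn by coin flips.

## 3 Cut Complexity

We measure how strongly a classifier can couple two parts of a database that are joined by only a few edges.

**Definition 1.** An *$n$-cut* is a tuple $(U,V,F,a)$ where $U,V$ are disjoint sets of individual names with $|U|+|V|\le n$, $a\in U$, and $F$ is a set of at most four facts $r(u,v)$ with $u\in U$ and $v\in V$. The *connection matrix* of a classifier $h$ for this cut has

- a row for every database $J$ such that $a\in\mathrm{adom}(J)\subseteq U$ and $J\cup F$ is simple,
- a column for every simple database $K$ with $\mathrm{adom}(K)\subseteq V$, and
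- the entries $h(J\cup F\cup K,a)$.

The *cut complexity* $\mathrm{cc}_n(h)$ is the least real $k\ge0$ such that the connection matrices of $h$ for all $n$-cuts have rank at most $2^k$ over $\mathbb R$.

There are at most $(2(n+1)^2)^n$ columns. Hence *every* classifier satisfies $\mathrm{cc}_n(h)=O(n\log n)$.

Many classifiers stay far below this bound. A *message-passing classifier of bandwidth $k$* successively computes bits $z_1(u),\dots,z_k(u)$ for all individuals $u$, and returns $z_k(a)$. The bit $z_i(u)$ may be an arbitrary function of

- the name of $u$ and the facts that mention $u$,
- the bits $z_1,\dots,z_{i-1}$ of $u$ and of its successors and predecessors, and
- for each $j<i$, the total number of individuals whose bit $z_j$ is 1.

**Example 1.** An $\mathcal{ALCQI}(f)$ concept of DAG size $k$ has bandwidth $k$: use one bit per subconcept, in bottom-up order. This remains true with nominals and the universal role.

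A message-passing graph neural network with $\ell$ layers, dimension $w$, and $p$-bit fixed-point states has bandwidth $O(\ell wp)$. It may use node identifiers, global sum or mean readouts, and arbitrary aggregation and update functions. Its number of parameters plays no role.

**Lemma 1.** *A message-passing classifier of bandwidth $k$ has cut complexity $O(k\log n)$. More generally, any Boolean function of $q$ decision trees of depth $\ell$, whose tests are such classifiers, has cut complexity $O(q\ell k\log n)$.*

*Proof.* Fix a cut. One party knows $J$, another knows $K$, and each computes the bits of its own individuals. After computing $z_i$, each announces this bit for its endpoints of $F$, and the number of its individuals with $z_i=1$. This takes $O(\log n)$ bits and enables both to compute $z_{i+1}$. At the end, the first party announces $z_k(a)$. For decision trees, they run this protocol for each test that is reached.

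The pairs $(J,K)$ that produce a given transcript form a set $\mathcal J\times\mathcal K$, whose indicator matrix has rank at most one. The connection matrix is the sum of these matrices over the accepting transcripts. ∎

## 4 Hardness of Prediction

Our main result is the following.

**Theorem 1.** *Let $0<\varepsilon<1/2$ and $c\ge1$. Given a 3CNF formula $\varphi$, one can in polynomial time compute numbers $s,n$ in unary with $|\varphi|\le s\le n^\varepsilon$, and sample from a distribution $\mathbb D_\varphi$ of labeled acyclic examples with at most $n$ individuals, such that:*

1. *if $\varphi$ is satisfiable, some chain concept of size at most $s$ has error at most $n^{-c}$ on $\mathbb D_\varphi$;*
2. *otherwise, every classifier $h$ with $\mathrm{cc}_n(h)\le n^{1-\varepsilon}$ has error at least $1/2-2^{-n^{1-\varepsilon}}$ on $\mathbb D_\varphi$.*

*The same holds with binary trees as examples, if both occurrences of $n^{1-\varepsilon}$ are replaced by $n^{1/2-\varepsilon}$.*

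The idea is to spread the label over a few large objects, called tables. A good assignment to $\mathcal E$ condenses each table into one bit, and these bits almost always add up to the label. If there is no good assignment, short summaries of the tables say almost nothing about the label. We then put each table into its own part of a database, behind a cut of four edges.

### 4.1 From Equations to Tables

Let $\mathcal E$ be the system from Fact 1, over variables $x_2,\dots,x_d$, and let $x_1$ be a fresh variable. Variables, equations, and tables are over $\mathbb F_2$. A *random constraint* $(v,b)\in\mathbb F_2^d\times\mathbb F_2$ is obtained by drawing an equation $\langle v^*,x\rangle=b^*$ from $\mathcal E$ and two bits $\lambda,\mu$, uniformly and independently, and setting
$$(v,b)=\lambda\,(v^*,b^*)+\mu\,\big((1,0,\dots,0),1\big).$$
If $\varphi$ is satisfiable, extend a good assignment by $x_1=1$. This gives $g\in\mathbb F_2^d$ with $\Pr[\langle v,g\rangle\ne b]\le\gamma$.

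Fix integers $T,t\ge1$. A *table* $W$ is a $T\times t$ array of affine forms in $x_1,\dots,x_d$. Its *value* at $g$ is
$$W(g)=\sum_{i=1}^T\prod_{j=1}^tW[i,j](g).$$

Independently for all $i\le T$ and $j\le t$, draw a random constraint $(v_{ij},b_{ij})$ and, independently of it, a uniform vector $X^0_{ij}\in\mathbb F_2^d$. Put
$$X^1_{ij}=X^0_{ij}+v_{ij},\qquad e_{ij}(x)=\langle v_{ij},x\rangle+b_{ij}.$$
Thus $e_{ij}(g)=1$ means that $g$ violates the constraint. The *label* is
$$\beta=\sum_{i=1}^T\prod_{j=1}^tb_{ij}.$$
We define $2t$ tables $W_{j,\sigma}$, for $j\le t$ and $\sigma\in\{0,1\}$. Row $i$ of $W_{j,\sigma}$ is
$$\big(b_{i1},\ \dots,\ b_{i,j-1},\ \langle X^\sigma_{ij},x\rangle,\ e_{i,j+1}(x),\ \dots,\ e_{it}(x)\big).$$

**Lemma 2.** *If $\Pr[\langle v,g\rangle\ne b]\le\gamma$, then $\sum_{j,\sigma}W_{j,\sigma}(g)=\beta$ with probability at least $1-T\gamma^t$.*

*Proof.* Evaluate all forms at $g$. We have $\langle X^0_{ij},g\rangle+\langle X^1_{ij},g\rangle=b_{ij}+e_{ij}$. The total contribution of the rows with index $i$ is therefore the telescoping sum
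$$\sum_{j=1}^t b_{i1}\cdots b_{i,j-1}\,(b_{ij}+e_{ij})\,e_{i,j+1}\cdots e_{it}=\prod_{j}b_{ij}+\prod_{j}e_{ij}.$$
By independence, the last product is 1 with probability at most $\gamma^t$. Take a union bound over $i$. ∎

The next lemma is the core of the argument.

**Lemma 3.** *Suppose no assignment satisfies more than a $2/3$ fraction of $\mathcal E$. Then, for all functions $\psi_{j,\sigma}$ from tables to $[-1,1]$,*
$$\Big|\mathbb E\Big[(-1)^\beta\prod_{j,\sigma}\psi_{j,\sigma}(W_{j,\sigma})\Big]\Big|\le2^{-T/8^t}.$$

The proof eliminates one column $j$ at a time. The masks $X^0_{ij}$ reduce the two functions $\psi_{j,0},\psi_{j,1}$ to a choice of one assignment per row, and every such assignment violates many equations. Each elimination loses only a constant factor in the exponent.

It is essential that the constant 8 does not depend on $\gamma$. We can choose $\gamma$ tiny, $t$ logarithmic in $d$, and $T$ polynomial in $d$, with $8^t\ll T\ll\gamma^{-t}$. Then both lemmas give strong bounds.

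### 4.2 From Tables to Databases

A chain concept can carry an assignment in its last quantifiers. The preceding ones evaluate a formula that is stored in the database.

**Lemma 4.** *Let $d+1$, $t$, and $T$ be powers of two, and let $L=2t^2T(d+1)$. For every $g\in\mathbb F_2^d$ there is a chain concept $C_g$ of size $2\log L+2d+1$, and for every tuple $\mathbf W=(W_1,\dots,W_{2t})$ of tables one can construct in polynomial time an acyclic example $(I_{\mathbf W},a)$, such that:*

1. *$a\in C_g^{I_{\mathbf W}}$ if and only if $\sum_iW_i(g)=1$.*
2. *There are pairwise disjoint sets of names $V_0,\dots,V_{2t}$, of total cardinality at most $8L(d+1)$, with*
$$I_{\mathbf W}=I_0\cup\bigcup_{i=1}^{2t}(F_i\cup K_i).$$
*Here $a\in\mathrm{adom}(I_0)\subseteq V_0$, $\mathrm{adom}(K_i)\subseteq V_i$, and $F_i$ consists of four edges from $V_0$ to $V_i$. The database $K_i$ depends only on $W_i$, while $a$, $I_0$, and the sets $V_i,F_i$ do not depend on $\mathbf W$.*

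Cut complexity concerns two sides of a cut, whereas Lemma 3 concerns $2t$ tables. The following lemma connects them. The *$i$-th flattening* of a function $H$ on $\Omega_1\times\dots\times\Omega_p$ is the matrix of its values, with rows indexed by $\Omega_i$ and columns by the remaining coordinates.

**Lemma 5.** *Let $H\colon\Omega_1\times\dots\times\Omega_p\to[-1,1]$ with all $\Omega_i$ finite. If every flattening of $H$ has rank at most $\rho$, then $H$ is a sum of at most $\rho^p$ products $\psi_1(\omega_1)\cdots\psi_p(\omega_p)$ of functions with values in $[-1,1]$.*

The distribution $\mathbb D_\varphi$ consists of the example built from the tables $W_{j,\sigma}$, labeled with $\beta$. On such examples, a classifier of cut complexity $k$ is a sum of at most $2^{2tk}$ products to which Lemma 3 applies. Its advantage is therefore negligible as long as $2tk\ll T/8^t$. The parameters are fixed in Appendix A.

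### 4.3 Optimality of the Exponent

The argument of Applebaum et al. [2008] shows that Theorem 1 cannot be pushed much further.

**Proposition 1.** *If, for some $\varepsilon$ and $c$, Theorem 1 holds with the condition $\mathrm{cc}_n(h)\le n^{1+\varepsilon}$ in Item 2, then $\mathrm{NP}\subseteq\mathrm{coAM}$ and the polynomial hierarchy collapses.*

*Proof.* For large $n$, the condition holds for every classifier. Let $\mathbb D'_\varphi$ be $\mathbb D_\varphi$ with the label flipped. The statistical distance between the two is $1-2\min_h\mathrm{error}(h)$. For large $\varphi$, it exceeds $2/3$ if $\varphi$ is satisfiable and is below $1/3$ otherwise. Distinguishing these cases for samplable distributions is in $\mathrm{AM}\cap\mathrm{coAM}$ [Sahai and Vadhan, 2003]. The collapse follows by Boppana et al. [1987]. ∎

## 5 Consequences for Learning and Fitting

A learner is *narrow* if there are constants $c$ and $\varepsilon>0$ such that every output $h$ satisfies $\mathrm{cc}_n(h)\le s^cn^{1-\varepsilon}$. By Lemma 1, this includes learners that return $\mathcal{ALCQI}(f)$ concepts of DAG size $\mathrm{poly}(s)\cdot n^{1-\varepsilon}$, or graph neural networks of that bandwidth. Such syntactic bounds need to hold only on successful runs, since oversized outputs can be replaced by $\top$.

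**Theorem 2.** *Chain concepts have a narrow polynomial-time weak learner if and only if NP = RP. The same holds for learners that are only required to work on binary trees, if $n^{1-\varepsilon}$ is replaced by $n^{1/2-\varepsilon}$ in the definition of narrow.*

If NP = RP, bounded fitting itself can be implemented in randomized polynomial time. Thus, if any narrow learner efficiently achieves a small advantage on chain concepts, then bounded fitting is efficient as well.

Without any assumption, bounded fitting learns chain concepts to constant error in time $2^{O(s)}\mathrm{poly}(n)$. The *randomized exponential time hypothesis* (rETH) states that, for some $\lambda>0$, 3SAT with $\ell$ variables has no bounded-error algorithm with running time $O(2^{\lambda\ell})$. It implies that the dependence on $s$ is nearly optimal among narrow learners.

**Theorem 3.** *Assume rETH and let $0<\delta<1$. Then chain concepts have no narrow weak learner, even if $s$ is replaced by $2^{s^{1-\delta}}$ in the bounds on time, advantage, and cut complexity.*

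We next return to fitting. A *size-based Occam algorithm* returns, on $m$ examples that admit a fitting concept of size $s$, a fitting concept of size $\mathrm{poly}(s)\cdot m^\alpha$, for a fixed $\alpha<1$ [Blumer et al., 1987]. We allow the output to be measured by DAG size.

**Theorem 4.** *Let $c\ge1$, $0\le\alpha<1$, and $\eta>0$. Consider inputs $I,P,N,s$, where $I$ is a disjoint union of $m$ binary trees, $P,N$ partition their roots, and $s$ is in unary. Unless NP = RP, no bounded-error polynomial-time algorithm distinguishes the following cases:*

1. *some chain concept of size at most $s$ fits $P,N$ in $I$;*
2. *every $\mathcal{ALCQI}(f)$ concept of DAG size at most $s^cm^\alpha$ has accuracy below $1/2+\eta$.*

*In particular, unless NP = RP, no fragment of $\mathcal{ALCQI}(f)$ that contains the chain concepts has a polynomial-time size-based Occam algorithm.*

Funk et al. [2026] use a more liberal notion of Occam algorithm, defined by VC dimension. It permits hypotheses of large cut complexity, and Theorem 4 does not cover it.

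Finally, tables can also be written as words. For a classifier $h$ on words, let $\mathrm{cc}_n(h)$ be the least $k\ge0$ such that all Hankel matrices $(h(uv))_{|u|=i,\,|v|=j}$ with $i+j\le n$ have rank at most $2^k$. Narrow weak learners are defined as before, with $n$ bounding the word length and $s$ the number of states of the target.

**Theorem 5.** *Unless NP = RP, deterministic finite automata over a four-letter alphabet have no narrow polynomial-time weak learner.*

Chalermsook et al. [2014] rule out PAC learners that return polynomial-size deterministic automata, that is, hypotheses with $O(\log(sn))$ bits of state. Theorem 5 allows $s^cn^{1-\varepsilon}$ bits of state and any efficiently evaluable transition function. In particular, it covers finite-precision recurrent networks with states of that length.

## 6 Conclusion

We have shown that the NP-hard search in bounded fitting cannot be avoided, in the worst case, by any narrow learner. This holds even if the learner gives up exact fitting, minimality, and the concept language itself. The exponent in our bound on cut complexity is optimal for reductions of this kind, unless the polynomial hierarchy collapses.

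Two questions remain. Our targets use both quantifiers, and we do not know whether Theorem 1 holds for small $\mathcal{EL}$ targets. On binary trees, we do not know whether the exponent $1/2$ can be raised to 1.

## A Proofs for Section 4

### Proof of Lemma 3

Let $g\in\mathbb F_2^d$ and $y\in\mathbb F_2$. For a random constraint,
$$\langle v,g\rangle+yb=\lambda\big(\langle v^*,g\rangle+yb^*\big)+\mu(g_1+y).$$
This gives two properties.

- **(P1)** If $y\ne g_1$, then $\mathbb E(-1)^{\langle v,g\rangle+yb}=0$.
- **(P2)** If $y=g_1=1$, then $\mathbb E(-1)^{\langle v,g\rangle+yb}$ is the fraction of $\mathcal E$ satisfied by $g$. It therefore lies in $[0,2/3]$.

Write $\mathbf b_j=(b_{ij})_{i\le T}$, $\mathbf X_j^\sigma=(X_{ij}^\sigma)_{i\le T}$, and $Y_j=(\mathbf b_j,\mathbf X_j^0,\mathbf X_j^1)$. The columns $Y_1,\dots,Y_t$ are independent and identically distributed. The table $W_{j,\sigma}$ is a function of
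$$\mathbf b_1,\dots,\mathbf b_{j-1},\ \mathbf X_j^\sigma,\ Y_{j+1},\dots,Y_t.$$

We identify subsets of $[T]=\{1,\dots,T\}$ with vectors in $\mathbb F_2^T$. Fourier coefficients are normalized so that $\Phi(z)=\sum_{S\subseteq[T]}\hat\Phi(S)(-1)^{\sum_{i\in S}z_i}$. Let $\Theta$ be a random subset of $[T]$ that contains each element independently with probability $1/4$.

**Claim 1.** *Let $(\mathbf b,\mathbf X^0,\mathbf X^1)$ be one column, let $\Phi\colon\mathbb F_2^T\to\mathbb R$, and let $\psi_0,\psi_1$ take values in $[-1,1]$. Then, for uniform $z\in\mathbb F_2^T$ independent of $\Theta$,*
$$\big(\mathbb E\,\Phi(\mathbf b)\psi_0(\mathbf X^0)\psi_1(\mathbf X^1)\big)^2\le\sum_S2^{-|S|}\hat\Phi(S)^2=\mathbb E_{z,\Theta}\,\Phi(z)\Phi(z+\Theta).$$

*Proof of Claim 1.* Let $(v_i,b_i)_{i\le T}$ be the constraints of the column. The vector $\mathbf X^0$ is uniform and independent of them. Expanding $\psi_0,\psi_1$ in characters of $(\mathbb F_2^d)^T$ and averaging over $\mathbf X^0$ shows that the expectation on the left equals
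$$\sum_{G=(g^1,\dots,g^T)}\hat\psi_0(G)\hat\psi_1(G)\,\theta(G),\qquad\text{where }\theta(G)=\mathbb E\Big[\Phi(\mathbf b)(-1)^{\sum_i\langle v_i,g^i\rangle}\Big].$$
By Cauchy–Schwarz and Parseval, $\sum_G|\hat\psi_0(G)\hat\psi_1(G)|\le1$. It thus suffices to bound $\theta(G)^2$ for every $G$. As the rows are independent,
$$\theta(G)=\sum_S\hat\Phi(S)\prod_{i=1}^T\mathbb E(-1)^{\langle v_i,g^i\rangle+[i\in S]\,b_i}.$$
By (P1), only the set $S_G=\{i\mid g^i_1=1\}$ can contribute. In that term, the factors with $i\in S_G$ lie in $[0,2/3]$ by (P2), and the others lie in $[-1,1]$. Hence
$$\theta(G)^2\le(4/9)^{|S_G|}\hat\Phi(S_G)^2\le\sum_S2^{-|S|}\hat\Phi(S)^2.$$
The equality in the claim follows from orthogonality of characters and $\mathbb E(-1)^{|S\cap\Theta|}=2^{-|S|}$. This proves Claim 1.

Call a family of functions $(\psi_{l,\sigma})_{j\le l\le t,\ \sigma\in\{0,1\}}$ *$j$-admissible* if each $\psi_{l,\sigma}$ takes values in $[-1,1]$ and has the arguments
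$$\mathbf b_j,\dots,\mathbf b_{l-1},\ \mathbf X_l^\sigma,\ Y_{l+1},\dots,Y_t.$$
For $\Delta\subseteq[T]$, let $M_j(\Delta)$ be the supremum, over all $j$-admissible families, of
$$\Big|\mathbb E\Big[(-1)^{\sum_{i\in\Delta}b_{ij}\cdots b_{it}}\prod_{l\ge j,\ \sigma}\psi_{l,\sigma}\Big]\Big|.\tag{1}$$
The quantity in the lemma is at most $M_1([T])$. Claim 1, applied to the character $\Phi(z)=(-1)^{\sum_{i\in\Delta}z_i}$, gives
$$M_t(\Delta)^2\le2^{-|\Delta|}.\tag{2}$$

**Claim 2.** *For $j<t$, we have $M_j(\Delta)^2\le\mathbb E_\Theta\,M_{j+1}(\Delta\cap\Theta)$.*

*Proof of Claim 2.* Fix a $j$-admissible family and condition on $Z=(Y_{j+1},\dots,Y_t)$. Then $\psi_{j,0}$ depends only on $\mathbf X_j^0$, and $\psi_{j,1}$ only on $\mathbf X_j^1$. The product of the other factors in (1) is $\Phi_Z(\mathbf b_j)$, where
$$\Phi_Z(z)=(-1)^{\sum_{i\in\Delta}z_ib_{i,j+1}\cdots b_{it}}\prod_{l>j,\ \sigma}\psi_{l,\sigma}(z,\dots).$$
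By Jensen's inequality and Claim 1, the square of (1) is at most
$$\mathbb E_{z,\Theta}\,\mathbb E_Z\big[\Phi_Z(z)\Phi_Z(z+\Theta)\big].$$
For fixed $z$ and $\Theta$,
$$\Phi_Z(z)\Phi_Z(z+\Theta)=(-1)^{\sum_{i\in\Delta\cap\Theta}b_{i,j+1}\cdots b_{it}}\prod_{l>j,\ \sigma}\psi_{l,\sigma}(z,\dots)\,\psi_{l,\sigma}(z+\Theta,\dots).$$
The functions $\psi_{l,\sigma}(z,\dots)\,\psi_{l,\sigma}(z+\Theta,\dots)$ form a $(j+1)$-admissible family. So the expectation over $Z$ is at most $M_{j+1}(\Delta\cap\Theta)$. This proves Claim 2.

Let $\Theta_1,\dots,\Theta_{t-1}$ be independent copies of $\Theta$, and put $\Delta_j=[T]\cap\Theta_1\cap\dots\cap\Theta_{j-1}$. By induction on $j$, using Jensen's inequality and Claim 2,
$$M_1([T])^{2^{j-1}}\le\mathbb E\,M_j(\Delta_j)\qquad(1\le j\le t).$$
Each $i$ belongs to $\Delta_t$ independently with probability $4^{-(t-1)}$. Squaring once more and using (2),
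$$M_1([T])^{2^t}\le\mathbb E\,2^{-|\Delta_t|}=(1-2\cdot4^{-t})^T\le\exp(-2T/4^t).$$
Therefore $M_1([T])\le\exp(-2T/8^t)\le2^{-T/8^t}$. ∎

### Proof of Lemma 4

Write every affine form as a sum of $d+1$ *inputs*, each a constant or a variable. Then $\sum_iW_i(x)$ becomes a complete binary tree of addition and multiplication gates with $L$ inputs. From the bottom up, the gates compute the forms, the row products, the values of the tables, and the sum of these values.

Define $D_g=Q_1r.\cdots Q_{2d}r.A$ where, for $l\le d$, we have $Q_l=\exists$ iff $g_l=1$, and $Q_{d+l}=\exists$ iff $g_l=0$. Let $C_g$ be $D_g$ preceded by $\log L$ copies of $\exists r.\forall r$. It has the stated size.

A pair of individuals $(u^0,u^1)$ *carries* the bit $y$ under a concept $D$ if $u^y$ satisfies $D$ and $u^{1-y}$ does not. We introduce one pair for every input and every gate.

*Inputs.* For the constant $y$, both $u^0$ and $u^1$ start a path of length $2d$. Only the path from $u^y$ ends in an individual satisfying $A$. This pair carries $y$ under $D_g$, since $\exists r$ and $\forall r$ agree at individuals with exactly one successor.

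An *$l$-fork* is a path of length $l-1$ that then splits into two paths of length $2d-l+1$, exactly one of which ends in $A$. Its root satisfies $D_g$ iff $Q_l=\exists$. For the variable $x_l$, let $u^1$ be the root of an $l$-fork and $u^0$ the root of a $(d+l)$-fork. This pair carries $g_l$ under $D_g$. Each input uses at most $8d+2$ individuals.

*Gates.* Let $(u^0,u^1)$ and $(w^0,w^1)$ be the pairs of the arguments, and create a new pair $(o^0,o^1)$. For every set listed below under $o^y$, give $o^y$ a fresh successor whose own successors are the members of that set.

| Gate | $o^0$ | $o^1$ |
|---|---|---|
| addition | $\{u^0,w^0\}$, $\{u^1,w^1\}$ | $\{u^0,w^1\}$, $\{u^1,w^0\}$ |
| multiplication | $\{u^0\}$, $\{w^0\}$ | $\{u^1,w^1\}$ |

If the arguments carry $y$ and $z$ under $D$, then $(o^0,o^1)$ carries $y+z$, respectively $yz$, under $\exists r.\forall r.D$. Each gate uses at most six individuals.

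The resulting database is simple and acyclic. Let $a$ be the individual $o^1$ of the top gate. Item 1 follows by induction on the height of the gates.

For Item 2, reserve $8d+2$ fixed names for each input and six for each gate, at most $8L(d+1)$ in total. Let $V_i$ and $K_i$ consist of the names and facts of the subtree that computes $W_i$. Let $V_0$ contain the names of the $2t-1$ addition gates above these subtrees, and let $I_0$ contain the facts among them. The only other facts are the four edges that enter the top pair of each $K_i$. They form $F_i$. ∎

### Proof of Lemma 5

We use bases of maximal volume, also known as barycentric spanners [Awerbuch and Kleinberg, 2008]. We may assume $H\ne0$. Fix $i$, and identify the row space of the $i$-th flattening with $\mathbb R^{\rho_i}$, where $\rho_i\le\rho$. Choose rows $\omega_{i,1},\dots,\omega_{i,\rho_i}$ whose determinant has maximal absolute value. By Cramer's rule, every row is a linear combination of these with coefficients in $[-1,1]$. So there are functions $\psi_{i,l}\colon\Omega_i\to[-1,1]$ with
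$$H(\dots,\omega_i,\dots)=\sum_{l\le\rho_i}\psi_{i,l}(\omega_i)\,H(\dots,\omega_{i,l},\dots)$$
for all values of all coordinates. Applying these identities for $i=1,\dots,p$ in turn yields
$$H(\omega_1,\dots,\omega_p)=\sum_{l_1,\dots,l_p}H(\omega_{1,l_1},\dots,\omega_{p,l_p})\prod_{i=1}^p\psi_{i,l_i}(\omega_i).$$
In each term, absorb the constant, which lies in $[-1,1]$, into the first factor. ∎

### Proof of Theorem 1

*Parameters.* Put $\kappa=\lceil7/\varepsilon\rceil$ and $\gamma=2^{-\kappa(2c+1)}$, and apply Fact 1. Add unused variables so that $d\ge|\varphi|$ and $d+1$ is a power of two. Let $t$ be a power of two with
$$t\ge\max\{16,\ \kappa,\ \log(d+1)\},\tag{3}$$
and set
$$n=2^{\kappa t},\qquad T=n/8^t,\qquad L=2t^2T(d+1),\qquad s=2\log L+2d+1.$$
The analysis below holds for every such $t$, and sampling takes time polynomial in $n$. For the theorem, we take the least such $t$, so that $n$ is polynomial in $|\varphi|$.

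We have $16t^2\le2^t$, $d+1\le2^t$, and $2^{7t}\le n^\varepsilon$. Writing $k=n^{1-\varepsilon}$, it follows that
$$8L(d+1)=16t^2T(d+1)^2\le n,$$
$$|\varphi|\le s\le2t^2+2^{t+1}\le n^\varepsilon,$$
$$T/8^t=n\,2^{-6t}\ge2^tk.$$
To sample from $\mathbb D_\varphi$, draw the tables $W_{j,\sigma}$ and the label $\beta$, and apply Lemma 4. The example has at most $n$ individuals.

*Item 1.* If $\varphi$ is satisfiable, Lemmas 2 and 4 provide a concept $C_g$ of size $s$ with error at most $T\gamma^t\le n^{-2c}$.

*Item 2.* Let $\varphi$ be unsatisfiable and $\mathrm{cc}_n(h)\le k$. Define $H(\mathbf W)=h(I_{\mathbf W},a)$ for *all* tuples of $p=2t$ tables. Consider the $n$-cut
$$\Big(\bigcup_{l\ne i}V_l,\ V_i,\ F_i,\ a\Big).$$
By Lemma 4, the $i$-th flattening of $H$ arises from the transposed connection matrix for this cut by selecting and repeating rows and columns. Its rank is thus at most $2^k$. Lemmas 5 and 3 give
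$$\big|\mathbb E[(-1)^\beta H]\big|\le2^{pk}\,2^{-T/8^t}.$$
Lemma 3 with constant functions gives $|\mathbb E(-1)^\beta|\le2^{-T/8^t}$. Since $1-2\,\mathrm{error}(h)=\mathbb E[(-1)^\beta(1-2H)]$, we obtain
$$|1/2-\mathrm{error}(h)|\le2^{1+pk-2^tk}\le2^{-k}.\tag{4}$$
The last inequality holds whenever $p\le4t^2$, because then $p+2\le2^t$.

*Binary trees.* Unravel $I_{\mathbf W}$ from $a$ along $r$. This preserves the value of every chain concept at $a$. The top $2\log(2t)$ levels of edges come from addition gates only, and form a fixed complete binary tree. There are $4t^2$ nodes at depth $2\log(2t)$. Each is the root of a subtree that is determined by a single table and attached by a single edge.

Such a subtree has at most $(L/2t)^2$ paths and forks at its bottom, each with at most $4d+1$ nodes, and fewer than $(L/2t)^2$ nodes above them. Reserve $(L/2t)^2(4d+2)$ names for it, including a fixed name for its root. The total number of names is at most $L^2(4d+2)+4t^2\le n^2$. Put $n'=n^2$.

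Let $\mathrm{cc}_{n'}(h)\le k$. View $h$ as a function of $p=4t^2$ independently chosen tables, one for each subtree. As before, every flattening has rank at most $2^k$, so Lemma 5 writes this function as a sum of at most $2^{pk}$ products. Now substitute the actual tables. Factors that receive the same table $W_{j,\sigma}$ multiply to a single function of that table with values in $[-1,1]$. Hence Lemma 3 applies, and (4) holds again.

Finally, $s\le(n')^\varepsilon$, $n^{-2c}=(n')^{-c}$, and $(n')^{1/2-\varepsilon}\le k$. This proves the statement for trees, with $n'$ in place of $n$. ∎

## B Proofs for Section 5

Throughout, we assume that $\varphi$ is sufficiently large. Smaller formulas are decided by exhaustive search. We use that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$ [Ko, 1982].

### Proof of Theorem 2

Suppose NP = RP. Draw $O(s)$ examples and search for a chain concept of size at most $s$ that agrees with all labels. This is an NP search problem, so it can be solved with high probability in polynomial time. Return $A$ if the search fails.

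There are fewer than $2^s$ candidates. By a union bound, with probability at least $0.9$ every candidate that agrees with the sample has error at most $1/4$. The output has cut complexity $O(s\log n)$ by Lemma 1, so the learner is narrow in both senses.

Conversely, take a narrow polynomial-time weak learner. We may assume that one constant $c\ge1$ serves in all its bounds, and that its outputs have cut complexity at most $s^cn^{1-\varepsilon_0}$ with $0<\varepsilon_0<1/2$. Apply Theorem 1 with $\varepsilon=\varepsilon_0/(c+1)$ and error bound $n^{-2c-1}$. Since $s\le n^\varepsilon$, the learner

- takes at most $n^{2c}$ steps,
- promises advantage at least $n^{-2c}$, and
- returns a classifier of cut complexity at most $n^{c\varepsilon+1-\varepsilon_0}=n^{1-\varepsilon}$.

Run the learner on examples from $\mathbb D_\varphi$ to obtain $h$. Using $O(n^{4c})$ fresh examples, estimate the error of $h$ to within $n^{-2c}/8$, with confidence $0.99$. Accept iff the estimate is at most $1/2-n^{-2c}/4$.

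Suppose $\varphi$ is satisfiable, and let $C$ be the concept from Item 1 of Theorem 1. Compare the run with one that uses the same random choices and examples, but labels given by $C$. The two runs differ with probability at most $n^{2c}n^{-2c-1}=1/n$. So, with probability at least $2/3-1/n$, the error of $h$ on $\mathbb D_\varphi$ is at most
$$1/2-n^{-2c}+n^{-2c-1}\le1/2-n^{-2c}/2.$$
We accept with probability at least $0.6$.

Suppose $\varphi$ is unsatisfiable. By Item 2, every possible output has error greater than $1/2-n^{-2c}/8$. We accept with probability at most $0.01$.

Hence 3SAT is in BPP, and NP = RP. For binary trees, use the second part of Theorem 1 and $s^cn^{1/2-\varepsilon_0}\le n^{1/2-\varepsilon}$. ∎

### Proof of Theorem 3

By the sparsification lemma [Impagliazzo et al., 2001], rETH rules out bounded-error algorithms that decide 3CNF formulas with $\ell$ *clauses* in time $2^{o(\ell)}$.

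Suppose the learner exists, and choose the constants as in the previous proof. By Fact 1, we can take $d=\ell^{1+o(1)}$. In the proof of Theorem 1, let $t$ be the least power of two with $t\ge d^{1-\delta}$. For large $d$, this satisfies (3), and $s\le2\kappa t+2d+1\le3d$. Consequently,
$$2^{s^{1-\delta}}\le2^{3t}\le n^\varepsilon.$$
The three properties of the learner listed in the previous proof therefore hold again. The same procedure decides $\varphi$ with bounded error in time $\mathrm{poly}(n)=2^{O(d^{1-\delta})}=2^{o(\ell)}$, a contradiction. ∎

### Proof of Theorem 4

Let $q=\lceil(c+1)/(1-\alpha)\rceil$. Apply Theorem 1 for binary trees, with $\varepsilon=1/(8q)$ and error bound $1/n$. Put $m=s^q$ and $k=s^cm^\alpha$. Then $m\le n^{1/8}$ and $k\le m/s$.

Draw $m$ examples from $\mathbb D_\varphi$. Let $I$ be their disjoint union, and let $P$ and $N$ be the roots with label 1 and 0, respectively. Taking disjoint unions does not affect the value of a concept at a root.

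If $\varphi$ is satisfiable, Case 1 holds with probability at least $1-m/n=1-o(1)$.

Let $\varphi$ be unsatisfiable. By Lemma 1, a concept of DAG size at most $k$ has cut complexity $O(n^{1/8}\log n)$, which is at most $n^{1/2-\varepsilon}$. Its error on $\mathbb D_\varphi$ is thus at least $1/2-\eta/2$. By Hoeffding's inequality, it reaches accuracy $1/2+\eta$ on the sample with probability at most $\exp(-\eta^2m/2)$.

It remains to count concepts up to equivalence on binary trees. Numbers above 3 can be replaced by 3. Subconcepts whose outermost constructor mentions a name other than $A$ or $r$ are constant. Every concept in question is therefore described by a DAG with at most $k$ nodes, outdegree at most two, and labels from a fixed finite set. Since $k\le m/s$ and $m=s^q$, there are $2^{O(k\log k)}=2^{o(m)}$ such DAGs. By a union bound, Case 2 holds with probability $1-o(1)$.

An algorithm that distinguishes the two cases thus places 3SAT in BPP. A polynomial-time size-based Occam algorithm yields such an algorithm for suitable $c,\alpha$ and $\eta=1/4$: run it for its allotted time, and accept iff it returns a fitting concept of DAG size at most $s^cm^\alpha$. ∎

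### Proof of Theorem 5

Use the parameters, tables, and label from the proof of Theorem 1. Write the $2t$ tables one after another, row by row. Each affine form is written as its $d+1$ coefficients, followed by the letter $+$ if it is the last in its row, and by $\times$ otherwise. All tables occupy blocks of the same length, and the whole word has length $2t^2T(d+2)\le n$.

For a fixed assignment $g$, an automaton computes $\sum_{j,\sigma}W_{j,\sigma}(g)$ by storing its position within the current form and three bits. These are the partial value of the form, the partial row product, and the partial sum. It needs at most $s=8(d+2)+1\le n^\varepsilon$ states. By Lemma 2, Item 1 of Theorem 1 holds with this automaton in place of the chain concept.

For Item 2, let $\mathrm{cc}_n(h)\le k=n^{1-\varepsilon}$. Split the word as $uwv$, where $w$ is the block of one table. The functions $u\mapsto h(uwv)$ lie in the column space $\mathcal U$ of one Hankel matrix. The functions $v\mapsto h(uwv)$ lie in the row space $\mathcal V$ of another. Both spaces have dimension at most $2^k$.

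For every $w$, the function $(u,v)\mapsto h(uwv)$ therefore lies in $\mathcal U\otimes\mathcal V$. So each of the $2t$ flattenings has rank at most $2^{2k}$. Lemma 5 yields at most $2^{4tk}$ products, and (4) holds with $p=4t$.

Thus both items of Theorem 1 hold for words and automata. The reduction in the proof of Theorem 2 now applies unchanged. ∎
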